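\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\jx}{\langle x\rangle}

\begin{document}
\title{The Grid Is a Penalty: Unpenalized Maximum Likelihood Is Rate Optimal
in the Random Coefficients Model with Light Tailed Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the model $Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di}$, recovering
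the density of the random coefficients is severely ill-posed when the regressors
are bounded or have light tails. The likelihood is therefore maximized on a grid
with an added penalty. We ask what the grid does on its own. Cells of width $h$
turn out to impose a roughness penalty, which involves only the derivative in the
intercept and has the weight $\zeta(d+2)f_X(0)h^{d+2}/(4\pi^2)$. As a consequence,
over classes of smooth densities that are bounded away from zero on a box, the
unpenalized estimator attains the minimax $L^2$ rate on every grid with between
$n^a$ and $n^{1/2-a}$ cells. For smoothness $s$ the rate is $(\ln n)^{-s}$ with
bounded regressors and $(\ln n)^{-3s/2}$ with normal regressors. The estimator
uses neither $s$ nor the design density. The derivative in the intercept is
needed: the estimator is inconsistent at a density that is H\"older continuous of
every order below one.
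\end{abstract}

\section{Introduction}\label{sec:intro}

Individuals often respond differently to the same regressors. The linear random
coefficients model describes this by
\begin{equation}\label{eq:model}
Y_i=\beta_{0i}+\beta_{1i}X_{1i}+\ldots+\beta_{di}X_{di},\qquad i=1,\ldots,n.
\end{equation}
The pairs $(\beta_i,X_i)\in\R^{d+1}\times\R^d$ are i.i.d., $\beta_i$ is independent
of $X_i$, and only $(X_i,Y_i)$ is observed. The target is the density $f_\beta$ of
the coefficients.

\citet{DMR} estimate $f_\beta$ by maximizing the log-likelihood minus a penalty
$\alpha\calR(f)$. They compute the estimator by a finite volume method, that is,
over histograms on a regular grid. In their simulations it copes well with a
regressor of bounded support. Their theory treats the penalty and leaves out the
grid. In this paper we set $\alpha=0$ and ask whether the grid regularizes the
estimator, and if so, through which functional.

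One would expect a fine grid to be of no help. With bounded regressors, there are
oscillations of frequency $\lambda$ in the slopes whose effect on the data is of
order $e^{-c\lambda}$. Only frequencies up to order $\ln n$ can be estimated, which
suggests that a sieve should have $O(\ln n)$ cells per axis. We obtain the
following answer instead.
\begin{itemize}
\item The grid acts as a weighted Sobolev penalty on the derivative of the density
in the intercept. We find the functional and its weight (Theorem~\ref{thm:pen}).
\item This penalty is enough. With polynomially many cells the unpenalized
estimator attains the minimax rate, simultaneously over smoothness levels and over
tails of the design (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\item If the derivative in the intercept just fails to exist, the estimator can be
inconsistent (Theorem~\ref{thm:fail}).
\end{itemize}

Nonparametric estimation in \eqref{eq:model} goes back to \citet{BH} and
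\citet{BFH}, and \citet{FV} connected it with likelihood methods for emission
tomography. Rates for regressors with polynomial tails are due to \citet{HKM} and
\citet{HM}. Bounded regressors lead to limited angle tomography \citep{Dav}. For
this case \citet{HH} and \citet{GG} obtain logarithmic rates, lower bounds and
adaptive estimators, the latter also for unbounded coefficients. Their estimators
truncate a singular value expansion that is tailored to the design, and their
smoothness classes differ from ours. The estimator studied here makes no such
truncation. We are not aware of an earlier minimax rate for normal regressors.

Fixed grid estimators are known to be consistent for the distribution of random
coefficients in the weak topology \citep{FKY}. For dense grids, \citet{HHO} and
\citet{KOP} add an explicit penalty. Regularization by discretization is a
classical subject, see \citet{Nat}, \citet{MP} and, for severely ill-posed
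problems, \citet{BP}. The usual argument multiplies the norm of the discrete
inverse by the approximation error in the data space. In our problem the bound on
the first factor is of order $h^{-(d+2)/2}$ and the second factor is of order
$h^{(d+2)/2}$, so this argument does not give consistency. The bound on the inverse
is elementary and we claim no novelty for it. Our contribution is to identify the
term of order one that remains and to control it for the nonlinear, constrained
estimator. That projection methods can diverge for suitably constructed operators
was shown by \citet{Sei}.

Section~\ref{sec:method} defines the estimator. Section~\ref{sec:rates} contains
the implicit penalty and the rates, Section~\ref{sec:fail} the counterexample, and
Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Method}\label{sec:method}

We work on $K=[0,1]^{d+1}$ and write $b=(b_0,b')$, where $b_0$ is the intercept.
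Any other box reduces to $K$ by shifting and scaling each coefficient. Functions
on $K$ are extended by zero. The conditional density of $Y$ given $X=x$ is
$Tf_\beta(x,\cdot)$, where
\[
Tf(x,y)=\int_{\R^d} f(y-x\cdot b',b')\,db'.
\]
Up to a factor that does not depend on $f$, this is the integral of $f$ over the
hyperplane $b_0+x\cdot b'=y$.

Divide $K$ into $m=h^{-(d+1)}$ cubes of side $h$. Let $V_h$ be the space of
functions that are constant on each cube, $W_h$ its subspace of functions with
integral zero, and $\calD_h$ the set of probability densities in $V_h$. The
estimator is
\begin{equation}\label{eq:mle}
\hat f\in\argmax_{f\in\calD_h}\ \frac1n\sum_{i=1}^n\ln Tf(X_i,Y_i).
\end{equation}
This is the finite volume program of \citet{DMR} with $\alpha=0$. A maximizer
exists by compactness, and our results hold for every measurable choice.

The mechanism can be described informally as follows. A histogram that follows a
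smooth function $f$ is a staircase with steps of height about $h\,\partial_0f$ in
the direction of the intercept. Most hyperplanes average over many steps. Those
with $|X|$ of order $h$ run almost parallel to the cell faces and see the steps.
They make up a proportion of order $f_X(0)h^d$ of the sample, and each loses
log-likelihood of order $h^2(\partial_0f)^2$. A smooth oscillation that is nearly
invisible in the data therefore has a price once it is drawn on the grid.

\section{Convergence rates}\label{sec:rates}

\subsection{Assumptions}

\begin{assump}\label{as:X}
$X$ has a density $f_X$ that is Lipschitz continuous near $0$, and $f_X(0)>0$.
Either $f_X$ is bounded with compact support, in which case we put $\nu=\infty$, or
\[
c_1e^{-c_2|x|^\nu}\le f_X(x)\le c_3e^{-c_4|x|^\nu},\qquad x\in\R^d,
\]
with positive constants $\nu,c_1,\ldots,c_4$.
\end{assump}

\begin{assump}\label{as:f}
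$f_\beta$ vanishes outside $K$, and $1/L\le f_\beta\le L$ on $K$ for some $L\ge2$.
\end{assump}

\begin{assump}\label{as:grid}
The number of cells satisfies $n^a\le m\le n^{1/2-a}$ for some $a>0$ and all large $n$.
\end{assump}

Assumption~\ref{as:X} covers both simulation designs of \citet{DMR}, the uniform
one ($\nu=\infty$) and the normal one ($\nu=2$). Assumption~\ref{as:f} is a real
restriction. It is of the kind used in emission tomography by \citet{JS}.

For $S\subset\{0,\ldots,d\}$ let $\partial_S=\prod_{j\in S}\partial_j$. The space
$C^1_\mix$ consists of the functions for which all $\partial_Sf$ are continuous on
$K$. Its norm is $\|f\|_\mix=\max_S\|\partial_Sf\|_\infty$. For an integer $s\ge d$
let $\calS_s(L)\subset C^1_\mix$ be the class of densities that satisfy
Assumption~\ref{as:f} and
\[
\|f\|_{C^s(K)}\le L,\qquad \|\partial_0f\|_{C^s(K)}\le L .
\]
We write $\|\cdot\|$ for the $L^2$ norm.

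\subsection{The Implicit Penalty}

Let $f_{\beta_0}$ be the marginal density of the intercept and $\zeta$ the Riemann
zeta function. Define
\[
\calR_*(f)=\int_K\frac{(\partial_0f(b))^2}{f_{\beta_0}(b_0)}\,db,\qquad
\alpha_h=\frac{\zeta(d+2)}{4\pi^2}\,f_X(0)\,h^{d+2}.
\]
The population version of \eqref{eq:mle} minimizes
$\KL(g)=\E\ln(Tf_\beta/Tg)(X,Y)$. The Fisher information in direction $v$ is
$I(v)=\E(Tv/Tf_\beta)^2(X,Y)$. We also use the difference quotient
$Dv(b)=h^{-1}(v(b_0,b')-v(b_0-h,b'))$, defined on $\R^{d+1}$.

\begin{thm}\label{thm:pen}
Let Assumption~\ref{as:X} hold and $f_\beta\in\calS_d(L)$. As $h\to0$,
\[
\min_{g\in\calD_h}\KL(g)=\alpha_h\calR_*(f_\beta)+o(\alpha_h).
\]
Moreover, there are $\kappa>0$ and $g_h\in\calD_h$ with
$\|g_h-f_\beta\|_\infty=O(h)$ such that, uniformly in $v\in W_h$,
\[
\frac{d}{dt}\KL(g_h+tv)\Big|_{t=0}
=2\alpha_h\int_K\frac{\partial_0f_\beta\;Dv}{f_{\beta_0}}\,db
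+O\Big(h^\kappa\sqrt{\alpha_hI(v)}\Big).
\]
\end{thm}

Thus, at the true density, the discretized criterion has the value and the first
variation of the penalized criterion $\KL+\alpha_h\calR_*$. This is the sense in
which we call the grid a penalty. If the intercept is independent of the slopes,
$\calR_*(f_\beta)$ is a multiple of $\int_0^1(f_{\beta_0}')^2/f_{\beta_0}$, the
roughness penalty of \citet{GoGa}. The design enters only through $f_X(0)$.

\subsection{Convergence Rate Results}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{as:X}--\ref{as:grid} hold.
\begin{enumerate}
\item[(i)] If $f_\beta\in C^1_\mix$, then $\|\hat f-f_\beta\|\to0$ in probability.
\item[(ii)] For every integer $s\ge d$ there is a constant $C$ such that
\[
\sup_{f_\beta\in\calS_s(L)}
\Pr\Big(\|\hat f-f_\beta\|>C(\ln n)^{-s(1+1/\nu)}\Big)\to0 .
\]
\end{enumerate}
\end{thm}

No estimator has a better rate, even if it knows $s$, $L$ and $f_X$.

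\begin{thm}\label{thm:lower}
Let Assumption~\ref{as:X} hold, $s\ge d$ and $L\ge2$. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{f_\beta\in\calS_s(L)}
\Pr\Big(\|\tilde f-f_\beta\|\ge c(\ln n)^{-s(1+1/\nu)}\Big)\ge\frac12,
\]
where the infimum runs over all estimators.
\end{thm}

In particular, no explicit penalty and no parameter choice rule improves the rate
of \eqref{eq:mle} over these classes. The proof shows why the mesh hardly matters.
The sampling error is of order $m/\sqrt n$. The bias comes from the implicit
penalty, which leaves the frequencies up to order $(\ln(1/\alpha_h))^{1+1/\nu}$
essentially intact. This threshold has the optimal order whenever $\alpha_h$ is a
negative power of $n$.

\section{Inconsistency for Rough Densities}\label{sec:fail}

The functional $\calR_*$ involves one derivative in the intercept. The next result
shows that the order of this derivative in Theorem~\ref{thm:rate}(i) cannot be
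lowered, however smooth the density is in the slopes.

\begin{thm}\label{thm:fail}
Fix any design and any sequence of grids that satisfy Assumptions~\ref{as:X}
and~\ref{as:grid}. There are $c>0$ and a density $f_\beta$ on $K$ with
$3/4\le f_\beta\le5/4$ such that $f_\beta$ and all its derivatives with respect to
$b'$ are H\"older continuous on $K$ of every order below one, and
\[
\limsup_{n\to\infty}\ \Pr\big(\|\hat f-f_\beta\|\ge c\big)=1 .
\]
\end{thm}

The density in the proof carries ripples of height $O(h)$ that imitate the
staircase of a nearly invisible wave. The estimator explains the ripples by drawing
the whole wave, whose height does not tend to zero.

\section{Conclusion}\label{sec:concl}

For light tailed regressors the finite volume discretization is itself a
Tikhonov-type regularization. Its penalty suffices for the minimax rate over
$\calS_s(L)$ and can produce large artifacts when the density is rough in the
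intercept. These results are asymptotic, and an explicit penalty may well help in
samples of moderate size. We have not treated densities that vanish on part of the
box, designs with $f_X(0)=0$, or grids with more than $\sqrt n$ cells. We also do
not know whether \eqref{eq:mle} is rate optimal over isotropic balls of $C^{s+1}$.

\appendix
\section{Proofs}

Assumptions~\ref{as:X} and~\ref{as:f} are in force and $h$ is small. The constants
$c,C>0$ do not depend on $h$ or $n$. We use two published inequalities.
\begin{itemize}
\item \citet{Naz}: if $\phi\in L^2(\R)$ is supported in a fixed bounded interval,
then its Fourier transform satisfies
$\int|\F\phi|^2\le Ce^{C\Omega}\int_{|t|\ge\Omega}|\F\phi|^2$ for all $\Omega>0$,
where $C$ depends only on the interval.
\item \citet[Theorem~1.1]{Tro}: the average of $n$ i.i.d.\ positive semidefinite
$M\times M$ matrices with identity mean and norm at most $B$ has smallest
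eigenvalue at least $1/2$, with probability at least $1-Me^{-n/(8B)}$.
\end{itemize}

\subsection{Preliminaries}

Let $P$ be the law of $Z=(X,Y)$ and $P_n$ the empirical measure. Put
\[
\gamma=h^{d+2},\quad \jx=1+\sum_{j=1}^d|x_j|,\quad p=Tf_\beta,\quad q=T1_K,\quad
\tau_v=Tv/p .
\]
Then $q/L\le p\le Lq\le L$. For $v$ supported in $K$ we have
$|\tau_v|\le L\|v\|_\infty$ and $P\tau_v=\int v$. The Fourier transform of
$Tv(x,\cdot)$ at $t$ is $\F v(t,tx)$. Hence
\begin{equation}\label{eq:slice}
\|v\|_T^2:=P[p\tau_v^2]=\iint(Tv)^2f_X\,dy\,dx
=\frac1{2\pi}\int|\F v(\xi)|^2\,\frac{f_X(\xi'/\xi_0)}{|\xi_0|^{d}}\,d\xi ,
\end{equation}
and $\|v\|_T^2\le LP\tau_v^2$.

The function $q(x,\cdot)$ is the density of $U_0+\sum x_jU_j$ for independent
uniform variables $U_j$ on $[0,1]$. It is symmetric and unimodal on an interval of
length $\jx$. For $y$ in this interval let $\delta=\delta(x,y)$ be the distance to
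the nearer endpoint, truncated at $1/2$. Then
\begin{equation}\label{eq:q}
q(x,y)\ge\Pr\Big(\sum_{j=1}^d|x_j|U_j\le\delta\Big)\ge(\delta/\jx)^d,
\end{equation}
and every $b\in K$ with $b_0+x\cdot b'=y$ has $\min(b_0,1-b_0)\le\delta$. In
particular,
\begin{equation}\label{eq:inner}
P\tau_v^2\le C\iint\jx^d(Tv)^2f_X\,dy\,dx
\quad\text{if }\operatorname{supp}v\subset[\tfrac18,\tfrac78]\times[0,1]^d .
\end{equation}

\begin{lem}\label{lem:basic}
For $v\in V_h$ we have $\|Dv\|\le C\gamma^{-1/2}\|v\|_T$ and
\begin{gather*}
\|v\|\le\|Dv\|,\qquad \|Tv\|_\infty\le\|Dv\|,\qquad
\|v\|_\infty\le h^{-d/2}\|Dv\|,\\
\tau_v(x,y)^2\le C\jx h^{1-d}\|Dv\|^2 .
\end{gather*}
\end{lem}

\begin{proof}
Let $G(\xi)=h^{d+1}\sum_l(Dv)_le^{-ihl\cdot\xi}$, where $(Dv)_l$ is the value on the
cell with lower corner $hl$. With $\sinc t=\sin t/t$,
\[
|\F v(\xi)|=|G(\xi)|\,|\xi_0|^{-1}\prod_{j\ge1}|\sinc(h\xi_j/2)| .
\]
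For a large fixed $M$ we have $f_X(\xi'/\xi_0)\ge f_X(0)/2$ on the period cube
$h^{-1}([M,M+2\pi]\times[-\pi,\pi]^d)$ of $G$. There the last integrand in
\eqref{eq:slice} is at least $c\gamma|G|^2$. The integral of $|G|^2$ over this cube
is $(2\pi)^{d+1}\|Dv\|^2$, which proves the first claim.

Let $N(b')=\|Dv(\cdot,b')\|$. Then $\int N^2=\|Dv\|^2$ and
$N\le h^{-d/2}\|Dv\|$. Summing differences from either end of a row gives
$v(b)^2\le\min(1,b_0+h,1-b_0+h)N(b')^2$. This implies the next three bounds. The
integral defining $Tv(x,y)$ runs over a set of measure $q(x,y)$, so
\[
\tau_v^2\le L^2(\delta+h)\min(q^{-1},h^{-d})\|Dv\|^2 .
\]
For $\delta\le h\jx$ use $h^{-d}$, and for $\delta>h\jx$ use \eqref{eq:q}.
\end{proof}

\begin{lem}\label{lem:low}
Let $s\ge1$ be an integer. For $\psi\in H^s(K)$ and $v\in V_h$,
\[
\Big|\int_K\psi\,Dv\Big|\le C(\ln(1/h))^{-s(1+1/\nu)}\,
\|\psi\|_{H^s(K)}\,\gamma^{-1/2}\|v\|_T .
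\]
\end{lem}

\begin{proof}
Put $A=c(\ln(1/h))^{1/\nu}$, $\Omega=c\ln(1/h)$ and $\Xi=A\Omega$. If $c$ is small,
then $f_X\ge h$ on $\{|x|\le A\}$. For fixed $\xi'$, the function
$t\mapsto\F v(t,\xi')\sinc(t/\Xi)^d$ is the Fourier transform of a function
supported in $[-d,d+1]$. Nazarov's inequality and \eqref{eq:slice} give
\[
\int_{|\xi|\le\Xi}|\F v|^2
\le Ce^{C\Omega}\,\Xi^d\int_{|\xi'|\le\Xi,\,|\xi_0|\ge\Omega}
\frac{|\F v|^2}{|\xi_0|^d}
\le Ce^{C\Omega}\,\Xi^dh^{-1}\|v\|_T^2 .
\]
For small $c$ this is at most $Ch^{-2}\|v\|_T^2\le Ch\gamma^{-1}\|v\|_T^2$.

Extend $\psi$ to $H^s(\R^{d+1})$ with comparable norm. We split the Fourier
integral at $|\xi|=\Xi$ and use $|\F Dv|\le|\xi_0||\F v|$ on the inner part. This
yields
\[
\Big|\int_{\R^{d+1}}\psi\,Dv\Big|\le C\|\psi\|_{H^s(K)}
\Big(\Xi^{-s}\|Dv\|+\Xi h^{1/2}\gamma^{-1/2}\|v\|_T\Big).
\]
Outside $K$, the function $Dv$ is supported in the slab $1\le b_0\le1+h$. By the
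trace theorem this slab contributes at most $Ch^{1/2}\|\psi\|_{H^s(K)}\|Dv\|$. Now
apply Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Approximation by Histograms}

We use a quasi-interpolant with vanishing moments, as is customary in spline
theory. Let $\phi\in C[0,1]$. For the $l$-th grid interval let $r_l$ be the
restriction of $\phi$ minus its mean to that interval. Take the block of $d$
consecutive intervals starting with the $l$-th, or the last $d$ intervals if these
do not fit into $[0,1]$. Let $s_l$ be the step function on this block whose moments
of order less than $d$ equal those of $r_l$. It exists and is unique, because a
polynomial of degree less than $d$ with mean zero on $d$ disjoint intervals
vanishes. By scaling, $\|s_l\|_\infty\le C\|r_l\|_\infty$. Put
\[
\Delta\phi=\sum_l(r_l-s_l),\qquad \Pi\phi=\phi-\Delta\phi .
\]
Then $\Pi\phi$ is a step function and $\|\Pi\phi\|_\infty\le C\|\phi\|_\infty$. For
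$0\le k\le d$ the $k$-fold antiderivative of $r_l-s_l$ is supported in its block.
So the $k$-fold antiderivative $\Delta^{[k]}\phi$ of $\Delta\phi$ is supported in
$[0,1]$, and
\begin{equation}\label{eq:anti}
\|\Delta^{[k]}\phi\|_\infty\le Ch^{k+1}\|\phi'\|_\infty .
\end{equation}
Let $\sigma(t)=t-\lfloor t\rfloor-1/2$. For affine $\phi$ and away from the
endpoints, the $s_l$ are translates of one step function with integral zero, so
their sum vanishes. By Taylor's formula,
\begin{equation}\label{eq:saw}
\Delta\phi(t)=h\phi'(t)\sigma(t/h)+O(h^2\|\phi''\|_\infty),\qquad
2dh\le t\le1-2dh .
\end{equation}

For a function $f$ on $K$ put $\Pi f=\Pi_0\cdots\Pi_df\in V_h$, where the index
names the variable. Then $\int\Pi f=\int f$ and
\[
f-\Pi f=\sum_{i=0}^du_i,\qquad u_i=\Pi_0\cdots\Pi_{i-1}\Delta_if,\qquad
\|u_i\|_\infty\le Ch\|f\|_\mix .
\]
We fix the scales $\theta=h^{1/6}$, $R=\theta^{-1/(d+1)}$ and
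$\eta=R^{-1/(d+1)}$, and define $\kappa>0$ by $\eta=h^{3\kappa}$. In the next two
lemmas $f$ need not be the true density.

\begin{lem}\label{lem:rest}
Let $\|f\|_\mix\le1$. With $C$ depending only on $d$, $L$ and $f_X$,
\[
P\tau_{u_0}^2\le C\gamma,\qquad
P\big[\tau_{u_0}^21_{\{|x|_\infty>hR\}}\big]+\sum_{i\ge1}P\tau_{u_i}^2
\le C\gamma h^{2\kappa}.
\]
\end{lem}

\begin{proof}
Put $x_0=1$ and suppose that no $x_j$ is zero. The function $Tv(x,\cdot)$ is the
image of $v$ under $b\mapsto\sum_{j=0}^dx_jb_j$. This definition extends to
compactly supported distributions, and $T\partial_j=x_j\partial_yT$. Let
$S\subset\{0,\ldots,d\}\setminus\{i\}$ have $k$ elements and let
$U=\Pi_0\cdots\Pi_{i-1}\Delta_i^{[k]}f$. Since $u_i=\partial_i^kU$,
\[
Tu_i=\Big(\prod_{j\in S}x_i/x_j\Big)T\partial_SU .
\]
Let $\mu$ be Lebesgue measure on $[0,1]$, plus unit masses at $0$ and $1$, plus
masses $h$ at the other grid points. For $\phi\in C^1[0,1]$, each of $\phi$,
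$\Pi\phi$ and their distributional derivatives on $\R$ has a $\mu$-density bounded
by $C\|\phi\|_{C^1}$. For $(\Pi\phi)'$ this follows from \eqref{eq:anti} with
$k=0$. We apply these bounds and \eqref{eq:anti} one variable at a time and obtain
$|\partial_SU|\le Ch^{k+1}\,db_i\otimes\bigotimes_{j\ne i}\mu(db_j)$. As $\mu$ has
mass at most $4$, this gives $|T\partial_SU|\le Ch^{k+1}/|x_i|$. We optimize over
$S$, with $0\in S$ if $i\ge1$. It follows that $|Tu_i|\le CM_i(x)$ almost
everywhere, where
\[
M_0=h\prod_{j\ge1}\min\Big(1,\frac h{|x_j|}\Big),\qquad
M_i=h^2\jx^d\prod_{j\ne0,i}\min\Big(1,\frac h{|x_j|}\Big)\quad(i\ge1).
\]
Every power of $\jx$ times $f_X(x)$ is bounded by a multiple of
$\prod_j(1+|x_j|)^{-2}$, so the integrals below reduce to one-dimensional ones.

We have $P\tau_{u_i}^2=\iint(Tu_i)^2p^{-1}f_X$ and $(Tu_i)^2/p\le ChM_i$. Thus the
set $\{\delta\le\eta\}$ contributes at most
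$C\eta h\int M_if_X\le C\eta\gamma\ln^d(1/h)$. By \eqref{eq:q}, the set
$\{\delta>\eta\}$ contributes at most $C\eta^{-d}\int\jx^{d+1}M_i^2f_X$. For
$i\ge1$ this is at most $C\eta^{-d}h\gamma\le C\eta\gamma$. For $i=0$ the part with
$|x|_\infty>hR$ is at most $C\eta^{-d}\gamma/R=C\eta\gamma$. On the remaining set
$\{|x|_\infty\le hR,\ \delta>\eta\}$ we have $q=1$, so it contributes at most
$C\int M_0^2\,dx\le C\gamma$.
\end{proof}

The next lemma produces the penalty. Its zeta value arises from a sawtooth
expansion, as in the variance formulas for systematic sampling of \citet{Mat}.

\begin{lem}\label{lem:main}
Let $f_\beta$ be Lipschitz in $b_0$ on $K$ with constant $B$, and let
$\|f\|_\mix+\|\partial_0f\|_{C^1(K)}\le B$. Put $\psi=\partial_0f/f_{\beta_0}$ on
$K$. Then $\tau_{f-\Pi f}=\rho_1+\rho_2$, where $|\rho_1|\le Ch$,
$P\rho_2^2\le C\gamma h^{2\kappa}$, and
\begin{align}
P\rho_1^2&=2\alpha_h\calR_*(f)+O(\gamma h^\kappa),\label{eq:value}\\
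P[\tau_v\rho_1]&=-2\alpha_h\int_K\psi\,Dv+O(\gamma h^\kappa\|Dv\|),
\qquad v\in V_h.\label{eq:grad}
\end{align}
The constants depend only on $d$, $L$, $B$ and $f_X$.
\end{lem}

\begin{proof}
Note that $\psi$ is Lipschitz on $K$. Let $\tilde\psi$ be a mollification at scale
$\theta$ of $\psi1_{[2\theta,1-2\theta]^{d+1}}$. It is supported in
$[\theta,1-\theta]^{d+1}$ and satisfies
$\|\partial_0^j\tilde\psi\|_\infty\le C\theta^{-j}$ for $j\le2$ and
$\|\tilde\psi-\psi\|^2\le C\theta$. Let $\chi$ be smooth with
$1_{[-1,1]^d}\le\chi\le1_{[-2,2]^d}$. Define
\[
\rho_1(x,y)=h\,\chi\Big(\frac x{hR}\Big)\frac{f_X(0)}{f_X(x)}
\int_{\R^d}\tilde\psi(y,t)\,\sigma\Big(\frac{y-x\cdot t}h\Big)\,dt ,
\]
which is understood to be zero where $\chi$ vanishes.

\emph{The remainder.} Let $|x|_\infty\le2hR$ and $\theta\le y\le1-\theta$. Then
$p=f_{\beta_0}(y)+O(hR)$ and $f_X(x)=f_X(0)+O(hR)$. By \eqref{eq:saw},
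\[
\big|\chi(x/(hR))\tau_{u_0}-\rho_1\big|
\le Ch\|(\psi-\tilde\psi)(y,\cdot)\|+Ch^2R .
\]
The other $y$ with $p(x,y)>0$ form a set of length $O(\theta)$, on which the left
side is $O(h)$. Its squared $L^2(P)$ norm is therefore at most
$C(hR)^dh^2\theta=C\gamma/R$. Lemma~\ref{lem:rest} bounds the rest of $\rho_2$.

\emph{An approximate identity.} The periodic function
$\Sigma(t)=\sum_{l\ne0}(2\pi l)^{-2}e^{2\pi ilt}$ is continuous with mean zero. It
satisfies $\Sigma'=\sigma$ and $\Sigma(t)=\int_0^1\sigma(r)\sigma(r+t)\,dr$. With
$\check\chi(t)=\int\chi(z)e^{2\pi iz\cdot t}dz$, put
\[
J(t)=\int\chi(z/R)\,\Sigma(z\cdot t)\,dz
=\sum_{l\ne0}(2\pi l)^{-2}R^d\check\chi(lRt),\qquad t\in\R^d .
\]
Then $\int|J|\le C$, $\int|t|^{1/2}|J(t)|\,dt\le CR^{-1/2}$, and
\[
\int J=\sum_{l\ne0}(2\pi l)^{-2}|l|^{-d}=\frac{\zeta(d+2)}{2\pi^2}=:c_d .
\]
Note that $2\alpha_h=c_df_X(0)\gamma$. Let $\Psi$ be the convolution of
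$\tilde\psi$ with $J$ in the variable $b'$. A translation by $t$ changes the zero
extension of $\psi$ by at most $C|t|^{1/2}$ in $L^2$. Hence
\begin{equation}\label{eq:Psi}
\|\Psi-c_d\psi\|\le C(\theta^{1/2}+R^{-1/2})\le Ch^\kappa .
\end{equation}
The same holds if $\chi$ is replaced by $\chi^2$.

\emph{Proof of \eqref{eq:value}.} Expand the square in $\iint\rho_1^2pf_X$ as a
double integral over $t$ and $t'$, and substitute $x=hz$. Replace $p$ by
$f_{\beta_0}(y)$ and $f_X(x)$ by $f_X(0)$. Then replace
$\sigma(y/h-z\cdot t)\sigma(y/h-z\cdot t')$ by its mean $\Sigma(z\cdot(t-t'))$ over
a period in $y$. The other factors have Lipschitz constant $O(1/\theta)$ in $y$, so
the total error is $O(\gamma R^d(hR+h/\theta))=O(\gamma h^{1/2})$. What remains is
$\gamma f_X(0)\int f_{\beta_0}\tilde\psi\,\Psi$, with $\Psi$ built from $\chi^2$.
Now use \eqref{eq:Psi}.

\emph{Proof of \eqref{eq:grad}.} The same substitution shows that
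$P[\tau_v\rho_1]$ equals
\[
h^{d+1}f_X(0)\iiint\chi(z/R)\,v(b)\,\tilde\psi(b_0+hz\cdot b',t)\,
\sigma\Big(\frac{b_0}h+z\cdot(b'-t)\Big)\,db\,dt\,dz .
\]
For a grid interval $Q$, a smooth $\Phi$ and $r\in\R$, integration by parts gives
\[
\int_Q\Phi(b_0)\,\sigma(b_0/h+r)\,db_0
=h\Sigma(r)\int_Q\Phi'+O(h^3\|\Phi''\|_\infty),
\]
because $\Sigma$ has mean zero. We use this on each $Q$, where $v$ is constant in
$b_0$, and then drop the shift $hz\cdot b'=O(hR)$. Since
$hR^{d+1}\theta^{-2}=h^{1/2}$,
\[
P[\tau_v\rho_1]=\gamma f_X(0)\int v\,\partial_0\Psi+O(\gamma h^{1/2}\|v\|).
\]
Replacing $\partial_0\Psi$ by a forward difference quotient gives
$\int v\,\partial_0\Psi=-\int\Psi\,Dv+O(h\theta^{-2}\|v\|)$. The claim follows from
\eqref{eq:Psi} and $\|v\|\le\|Dv\|$.
\end{proof}

By Lemmas~\ref{lem:basic} and~\ref{lem:low}, \eqref{eq:grad} implies
\begin{equation}\label{eq:small}
|P[\tau_v\rho_1]|\le C\Big((\ln(1/h))^{-s(1+1/\nu)}\|\psi\|_{H^s(K)}+h^\kappa\Big)
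\sqrt\gamma\,\|v\|_T .
\end{equation}
The choice $s=1$ is always allowed, because $\psi$ is Lipschitz.

\subsection{Analysis of the Likelihood}

\begin{lem}\label{lem:det}
There are $\eps_0,C_0>0$, depending only on $d$, $L$ and $f_X$, with the following
property. Let $Q$ be a probability measure on $\{p>0\}$ and let
$\tilde f\in\calD_h$ satisfy $|\tau_{\tilde f}-1|\le1/2$. Suppose that for all
$v\in W_h$
\[
Q[p\tau_v^2]\ge\tfrac12\|v\|_T^2,\qquad
Q[\tau_v/\tau_{\tilde f}]=\calL(v)+Q[\tau_v\omega],
\]
where $|\calL(v)|\le\eps\sqrt\gamma\|v\|_T$, $Q\omega^2\le\eps^2\gamma$,
$|\omega|\le1/16$ and $\eps\le\eps_0$. Then every $f\in\calD_h$ with
$Q\ln(Tf/T\tilde f)\ge0$ satisfies
\[
\|f-\tilde f\|\le C_0\eps,\qquad Q\ln(Tf/T\tilde f)\le C_0\eps^2\gamma .
\]
\end{lem}

\begin{proof}
Put $r=f-\tilde f$ and $H=Q\min(\tau_r^2,|\tau_r|)$. Splitting at $|\tau_r|=1$
gives $|Q[\tau_r\omega]|\le\eps\sqrt{\gamma H}+H/16$. We apply the inequality
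$\ln(1+t)\le t-0.3\min(t^2,|t|)$ to $t=\tau_r/\tau_{\tilde f}$ and obtain
\begin{equation}\label{eq:huber}
0\le Q\ln\frac{Tf}{T\tilde f}\le Q[\tau_r/\tau_{\tilde f}]-\frac H8
\le\eps\sqrt\gamma\big(\|r\|_T+\sqrt H\big)-\frac H{16}.
\end{equation}
Let $A=\max(1,\|Dr\|)$. Lemma~\ref{lem:basic} gives $p|\tau_r|\le A$. As $p\le L$,
it follows that $\|r\|_T^2\le2Q[p\tau_r^2]\le2LAH$. Now \eqref{eq:huber} yields
$\sqrt H\le C\eps\sqrt{\gamma A}$. Hence $\|r\|_T\le C\eps A\sqrt\gamma$ and
$\|Dr\|\le C\eps A$. For small $\eps_0$ this forces $A=1$. Both claims follow from
$\|r\|\le\|Dr\|$ and \eqref{eq:huber}.
\end{proof}

\begin{lem}\label{lem:stoch}
There are $\eps_1,C_1>0$, depending only on $d$, $L$ and $f_X$, with the following
property. Let Assumption~\ref{as:grid} hold, and allow $f_\beta$ to depend on $n$.
Let $g\in V_h$ satisfy $\int g=1$ and $\|f_\beta-g\|_\infty\le\sqrt h$. Suppose that
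$\tau_{f_\beta-g}=\rho_1+\rho_2$ with
\[
|\rho_1|\le\sqrt h,\quad P\rho_1^2=O(\gamma),\quad
P\rho_2^2\le\eps_n^2\gamma,\quad
|P[\tau_v\rho_1]|\le\eps_n\sqrt\gamma\|v\|_T
\]
for all $v\in W_h$, where $\eps_n\le\eps_1$. Then
\[
\|\hat f-f_\beta\|\le C_1\eps_n+O_P\big(\sqrt h+m/\sqrt n\big).
\]
\end{lem}

\begin{proof}
\emph{Step 1: leverage.} Let $\|\cdot\|_*$ be the dual norm of the Hilbert space
$(W_h,\|\cdot\|_T)$, and let $\Lambda(z)$ be the dual norm of
$v\mapsto\tau_v(z)$. Since $h^{-d}/\gamma=m^2$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:lev}
\|v\|_\infty\le Cm\|v\|_T,\qquad \Lambda(x,y)^2\le Cm^2\min(1,h\jx).
\end{equation}
By Tropp's inequality, $P_n[p\tau_v^2]\ge\frac12\|v\|_T^2$ for all $v\in W_h$, with
probability at least $1-me^{-cn/m^2}\to1$.

Define $k_z\in W_h$ by $P[\tau_{k_z}\tau_v]=\tau_v(z)$ for all $v\in W_h$. Write
$k(z,z')=\tau_{k_z}(z')$ and $k(z)=k(z,z)$. This reproducing kernel is symmetric and
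satisfies
\[
\E k(z,Z)=0,\quad \E k(z,Z)^2=k(z)\le L\Lambda(z)^2,\quad \E k(Z)=m-1,
\]
and $k(z,z')^2\le Cm^2k(z)$. Put $\Gamma=\E[\Lambda(Z)^2k(Z)]$. The event
$\langle X\rangle>C(\ln n)^{1/\nu}$ has probability at most $n^{-2}$ for large $C$.
So \eqref{eq:lev} gives $\Gamma\le Cm^3h(\ln n)^{1/\nu}$. Since $h=m\gamma$,
Assumption~\ref{as:grid} implies
\begin{equation}\label{eq:Gamma}
\Gamma/n^2\le C\gamma m^2/n .
\end{equation}

\emph{Step 2: the linear term.} Let $e=n^{-1}\sum_jk_{Z_j}$ and $\tilde f=g+e$. By
\eqref{eq:lev}, evaluation at $b$ can be written as $v(b)=P[\tau_{v_b}\tau_v]$ with
$v_b\in W_h$, $P\tau_{v_b}^2\le Cm^2$ and $|\tau_{v_b}|\le Cm^2$. Then
$e(b)=P_n\tau_{v_b}$ is a centered average, and $\E\|e\|^2\le Cm^2/n$. Bernstein's
inequality and a union bound over the cells give $\|e\|_\infty=o_P(1)$. By
Assumption~\ref{as:f}, $\tilde f\in\calD_h$ with probability tending to one.
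Moreover, $t:=\tau_{\tilde f}-1=\tau_e-\rho_1-\rho_2$ satisfies
$\|t\|_\infty=o_P(1)$.

\emph{Step 3: the score at $\tilde f$.} From $(1+t)^{-1}=1-t+t^2/(1+t)$ we get
$P_n[\tau_v/\tau_{\tilde f}]=\calL(v)+P_n[\tau_v\omega]$, where
\begin{gather*}
\calL(v)=P_n[\tau_v\rho_1]-\frac1{n^2}\sum_{i\ne j}G_{ij}(v),\qquad
G_{ij}(v)=\tau_v(Z_i)k(Z_i,Z_j)-\tau_v(Z_j),\\
\omega(z)=\rho_2(z)+\frac{t(z)^2}{1+t(z)}+\frac{1-k(z)}n .
\end{gather*}
The functional $G_{ij}$ has conditional mean zero given $Z_i$ and also given $Z_j$.
Its second moment is at most $\E[\Lambda(Z_i)^2k(Z_i,Z_j)^2]=\Gamma$. Therefore
$\E\|n^{-2}\sum_{i\ne j}G_{ij}\|_*^2\le2\Gamma/n^2$. The functional
$v\mapsto(P_n-P)[\tau_v\rho_1]$ has second moment at most
$P[\Lambda^2\rho_1^2]/n=O(\gamma m^2/n)$. With \eqref{eq:Gamma} we obtain
\[
\|\calL\|_*\le\sqrt\gamma\,\big(\eps_n+O_P(m/\sqrt n)\big).
\]

We have $\|\omega\|_\infty=o_P(1)$. Given $Z_1$, the variable $n\tau_e(Z_1)$ is
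$k(Z_1)$ plus a sum of $n-1$ independent centered terms. Hence
\[
\E\tau_e(Z_1)^4\le Cn^{-4}\,\E\big[k(Z)^4+n^2k(Z)^2+nm^2k(Z)^2\big]\le C\Gamma/n^2 .
\]
Furthermore, $\E(1-k(Z))^2/n^2\le C\gamma m^2/n$ and
$P(\rho_1+\rho_2)^4=O(h\gamma)$. The variance of $P_n\rho_2^2$ is at most
$\eps_n^2\gamma/n$, so $P_n\rho_2^2\le2\eps_n^2\gamma+O_P(1/n)$. Since
$\gamma m^2\ge1$, these bounds add up to
\[
P_n\omega^2\le\gamma\big(6\eps_n^2+O_P(h+m^2/n)\big).
\]
Take $\eps_1=\eps_0/3$. With probability tending to one, Lemma~\ref{lem:det}
applies to $Q=P_n$ and $f=\hat f$. The claim follows because
$\|\tilde f-f_\beta\|\le\sqrt h+\|e\|$.
\end{proof}

\subsection{Proofs of Section \ref{sec:rates}}

\begin{proof}[Proof of Theorem \ref{thm:pen}]
Let $g_h=\Pi f_\beta$, which lies in $\calD_h$ for small $h$. Decompose
$\rho=\tau_{f_\beta-g_h}$ by Lemma~\ref{lem:main}. Since $P\rho=0$ and
$|\rho|\le Ch$, \eqref{eq:value} gives
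\[
\KL(g_h)=-P\ln(1-\rho)=\tfrac12(1+O(h))P\rho^2
=\alpha_h\calR_*(f_\beta)+o(\gamma).
\]
The derivative of $\KL$ at $g_h$ in direction $v\in W_h$ is
\[
-P[\tau_v/\tau_{g_h}]=-P[\tau_v\rho_1]-P[\tau_v\omega],\qquad
\omega=\rho_2+\rho^2/(1-\rho).
\]
Here $|\omega|\le Ch$ and $P\omega^2\le C\gamma h^{2\kappa}$. The second assertion
now follows from \eqref{eq:grad}, Lemma~\ref{lem:basic} and the Cauchy--Schwarz
inequality. By \eqref{eq:small}, Lemma~\ref{lem:det} applies with $Q=P$,
$\tilde f=g_h$ and $\eps=o(1)$. It shows that $\KL(g)\ge\KL(g_h)-o(\gamma)$
uniformly in $g\in\calD_h$, which proves the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We apply Lemma~\ref{lem:stoch} with $g=\Pi f_\beta$. By Assumption~\ref{as:grid},
$\ln(1/h)$ is of order $\ln n$, and $\sqrt h+m/\sqrt n\le n^{-c}$.

For (ii), use Lemma~\ref{lem:main} with $f=f_\beta$. The norm $\|\psi\|_{H^s(K)}$
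is bounded over $\calS_s(L)$. By \eqref{eq:small} we may take
$\eps_n=C(\ln n)^{-s(1+1/\nu)}$. The conclusion is uniform because
Lemma~\ref{lem:stoch} allows $f_\beta$ to depend on $n$.

For (i), fix a small $\eps>0$. Choose a polynomial $f$ with
$\|f_\beta-f\|_\mix\le\eps$, for instance a Bernstein polynomial. Take $\rho_1$
from Lemma~\ref{lem:main} applied to $f$. Lemma~\ref{lem:rest} applied to
$f_\beta-f$, together with \eqref{eq:small} for $s=1$, allows
$\eps_n=C\eps+o(1)$ with $C$ independent of $\eps$. Thus
$\|\hat f-f_\beta\|\le C\eps+o_P(1)$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use cutoff functions of Ehrenpreis type \citep[Sections~1.3--1.4]{Hor}. Let
$\varphi_0$ be a smooth density supported in $[3/8,5/8]$ and symmetric about $1/2$.
Let $k=\lceil\log_2n\rceil$, and let $\varphi$ be the convolution of $\varphi_0$
with $k$ copies of the uniform density on $[-1/(8k),1/(8k)]$. Then $\varphi$ is
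supported in $[1/4,3/4]$, and each of its derivatives is bounded uniformly in $n$.
Moreover, $|\F\varphi|\le|\F\varphi_0|\le1$, and
$|\F\varphi(t)|\le|\F\varphi_0(t)|/n$ for $|t|\ge16k$.

Choose $A=C(\ln n)^{1/\nu}\ge1$ with $\Pr(|X|>A)\le n^{-2}$, and put
$\lambda=32Ak$. Define
\begin{equation}\label{eq:wave}
w(b)=\varphi(b_0)w_1(b'),\qquad
w_1(b')=c\,\sin\big(\lambda(b_1-\tfrac12)\big)\prod_{j\ge1}\varphi(b_j),
\end{equation}
with a constant $c$ such that $\|w\|_\infty\le1/8$. By symmetry $\int w_1=0$. Since
$\int\varphi(t)^2\sin^2(\lambda(t-\frac12))\,dt=\frac12\|\varphi\|^2+O(1/\lambda)$,
there is $c_0>0$ with $\|w\|\ge4c_0$ for large $n$.

Let $|x|\le A$. For every $t$, either $|t|\ge16k$ or both
$|tx_1\pm\lambda|\ge16k$. Hence $|\F w(t,tx)|\le C|\F\varphi_0(t)|/n$, and
$|Tw(x,y)|\le C/n$. We use \eqref{eq:q} as in \eqref{eq:inner} for $|x|\le A$, and
$|\tau_w|\le L$ for $|x|>A$. For every $f_\beta$ that satisfies
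Assumption~\ref{as:f} this gives
\begin{equation}\label{eq:invisible}
P\tau_w^2\le Cn^{-2}.
\end{equation}
If $|r|\le1$ and $f_\beta+rw\ge0$, the left side bounds the $\chi^2$ divergence
between single observations under $f_\beta+rw$ and $f_\beta$. So the total
variation distance between the two sample laws tends to zero.

Finally, $\|w\|_{C^s}+\|\partial_0w\|_{C^s}\le C\lambda^s$. For small $c'>0$, the
densities $1$ and $1+c'\lambda^{-s}w$ both belong to $\calS_s(L)$. Their distance
is at least $4c_0c'\lambda^{-s}$, and $\lambda$ is of order $(\ln n)^{1+1/\nu}$.
Le Cam's two point argument completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:fail}}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
\emph{One scale.} Let $f_*$ be a smooth density on $K$ with $|f_*-1|\le1/4$, and
let $w$ be as in \eqref{eq:wave}. Fix $\eps\in(0,1)$ and let $\phi_{\eps h}$ be a
standard mollifier supported in $[-\eps h,\eps h]$. Put
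\[
F_n(b)=-(\Delta\varphi*\phi_{\eps h})(b_0)\,w_1(b'),\qquad
f^-=f_*+F_n,\qquad f^+=f^-+w .
\]
The function $F_n$ is smooth and has integral zero. It satisfies
$\|F_n\|_\infty\le Ch$ and $\|\partial_0F_n\|_\infty\le C/\eps$, and each
derivative in $b'$ multiplies these bounds by $O(\lambda)$. Now $\lambda$ grows
like a power of $\ln n$, while $h$ decays like a power of $n$. So $F_n$ and each of
its derivatives in $b'$ tend to zero in every H\"older norm of order below one. For
large $n$ the densities $f^\pm$ satisfy Assumption~\ref{as:f} with $L=2$, and they
are Lipschitz in $b_0$ uniformly in $n$.

Let the true density be $f^+$, and take $g=\Pi(f_*+w)$. Then
$\|f^+-g\|_\infty=O(h\lambda)$. With the $u_i$ formed from $w$, and with
$U=\Delta\varphi-\Delta\varphi*\phi_{\eps h}$,
\[
f^+-g=(f_*-\Pi f_*)+\sum_{i\ge1}u_i+U\otimes w_1 .
\]
The first term is covered by Lemma~\ref{lem:main} and \eqref{eq:small}. Since
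$\|w\|_\mix\le C\lambda$, Lemma~\ref{lem:rest} gives $P\tau_{u_i}^2=o(\gamma)$ for
$i\ge1$. The function $U$ and its $d$-fold antiderivative $U^{[d]}$ are supported
in $[1/8,7/8]$. By \eqref{eq:anti}, $|U|\le Ch$ and
$|U^{[d]}|\le\eps h\|\Delta^{[d-1]}\varphi\|_\infty\le C\eps h^{d+1}$. As
$\jx^df_X$ is bounded, \eqref{eq:inner} and the computation in \eqref{eq:slice}
give
\[
P\tau_{U\otimes w_1}^2\le C\|w_1\|^2\int\frac{|\F U(t)|^2}{|t|^d}\,dt
\le C\|U\|\,\|U^{[d]}\|\le C\eps\gamma .
\]
This constant depends on neither $\eps$ nor $f_*$. For small $\eps$,
Lemma~\ref{lem:stoch} therefore yields $\|\hat f-f^+\|\le C\sqrt\eps+o_P(1)$. We
fix $\eps$ so that $C\sqrt\eps\le c_0$.

By \eqref{eq:invisible}, the sample laws under $f^+$ and $f^-$ have total variation
distance tending to zero. So the same bound holds when the true density is $f^-$.
Since $\|f^+-f^-\|\ge4c_0$,
\begin{equation}\label{eq:onescale}
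{\Pr}_{f^-}\big(\|\hat f-f^-\|\ge2c_0\big)\to1 .
\end{equation}

\emph{All scales.} Start with $f^{(0)}=1$ and $n_0=1$. Given $f^{(j-1)}$, apply the
above with $f_*=f^{(j-1)}$ and put $f^{(j)}=f^{(j-1)}+F_{n_j}$. Here
$n_j>n_{j-1}$ is chosen so large that
\begin{itemize}
\item the probability in \eqref{eq:onescale} is at least $1-1/j$,
\item $\|F_{n_j}\|_\infty\le2^{-j-2}/n_{j-1}$,
\item $F_{n_j}$ and its derivatives in $b'$ up to order $j$ have H\"older norm of
order $1-1/j$ at most $2^{-j}$.
\end{itemize}
Then $|f^{(j)}-1|\le1/4$ for all $j$, and the limit $f_\beta=\lim_jf^{(j)}$ has the
stated bounds and regularity. Moreover,
$\|f_\beta-f^{(j)}\|_\infty\le2^{-j}/n_j$. Samples of size $n_j$ under these two
densities thus have total variation distance at most $2^{-j}$. It follows that
$\Pr(\|\hat f-f_\beta\|\ge c_0)\to1$ along $n=n_j$.
\end{proof}

\end{document}
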